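\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Bo}{B_{\mathrm{o}}}
\newcommand{\Ba}{B_{\mathrm{a}}}

\newtheorem*{informaltheorem}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
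\newtheorem{corollary}{Corollary}

\title{A Time-Optimal and Pareto-Optimal Algorithm\\
for Adversarial $m$-Set Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an adversarial $m$-set bandit, the learner repeatedly picks $m$ of $d$
items and is told only their total loss. Let $K=\binom dm$ and
$s=\min\{m,d-m\}$. Bacchiocchi, Cesari and Colomboni attain the minimax
high-probability regret $O(\sqrt{dT\log(K/\delta)})$ against adaptive
adversaries by running the ellipsoid method in every round. We attain the
same rate in expected amortized time $O(s)$ per round, which is the time
needed to write down an action. With a different learning rate, our algorithm
has the smaller regret $O(\sqrt{dT(s+\log(1/\delta))})$ against oblivious
adversaries. We prove that both rates, capped at $T$, are optimal for every
horizon and every $\delta\le1/25$. We also determine how they trade off: an
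algorithm with regret $B$ against oblivious adversaries has regret
$\Omega(\min\{T,dT\log K/B\})$ against adaptive ones. Our algorithm attains
the whole resulting Pareto frontier up to universal constants. Already for
$K$-armed bandits, it follows that no single algorithm is minimax optimal
against both kinds of adversary.
\end{abstract}

\section{Introduction}

This paper concerns adversarial bandits whose actions are the $K=\binom dm$
subsets of size $m$ of a ground set of $d$ items. The loss of an action is the
sum of the losses of its items and lies in $[-1,1]$. The learner sees this sum
and nothing else, and competes over $T$ rounds with the best fixed action. An
\emph{oblivious} adversary fixes all losses in advance, whereas an
\emph{adaptive} one may react to earlier rounds. In this section we take
$m\le d/2$.

Zimmert and Lattimore~\cite{ZL22} obtained regret $O(\sqrt{dT\log(K/\delta)})$
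with probability $1-\delta$ against adaptive adversaries, using one weight per
action. Maiti et al.~\cite{MFJRF25} gave a polynomial-time algorithm with a
larger regret. Bacchiocchi, Cesari and Colomboni~\cite{BCC26} then reached the
rate of~\cite{ZL22} in polynomial time. Their polynomial is large. In each
round, their implementation spends $O(d^3m)$ operations on a second-moment
matrix and runs $O(d^2\log(dT))$ iterations of the ellipsoid method, with
exact real arithmetic, exponentials and logarithms.

We show that $O(m)$ operations per round suffice, in expectation and amortized
over the rounds. This cost does not grow with $d$ or $T$, and the operations
are on integers of $O(\log(dT))$ bits. No algorithm with sublinear regret can
be faster, even if it reports only the changes to its previous action.
Table~\ref{tab:time} gives the comparison.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
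\begin{tabular}{@{}lll@{}}
\toprule
Work & Regret bound & Time per round\\
\midrule
Zimmert and Lattimore~\cite{ZL22} & $O(\sqrt{dT\log(K/\delta)})$ & $K\cdot\poly(d)$\\
Maiti et al.~\cite{MFJRF25}, as applied in~\cite{BCC26} & $\widetilde O(m\sqrt{dT})$ & polynomial\\
Bacchiocchi et al.~\cite{BCC26} & $O(\sqrt{dT\log(K/\delta)})$ & $\poly(d,m,\log T)$\\
\textbf{This work} & $O(\sqrt{dT\log(K/\delta)})$ & $\boldsymbol{O(m)}$, expected amortized\\
\bottomrule
\end{tabular}
\caption{Guarantees with probability $1-\delta$ against adaptive adversaries.
Logarithmic factors are hidden in $\widetilde O$.}
\label{tab:time}
\end{table}

We also sharpen the regret bounds. The lower bound of~\cite{BCC26} needs
$T\ge64d^2+4dm^2\log(1/\delta)$ and $\delta\le2^{-36}$, and it leaves the
oblivious case open. We find the minimax rate for both kinds of adversary, at
every horizon and every $\delta\le1/25$. At fixed confidence and long
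horizons, the two rates differ by a factor of order $\sqrt{\log(d/m)}$.

A learner who does not know which adversary it faces would like to have both
rates at once. This is impossible: unless one of the two regrets is linear,
their \emph{product} is $\Omega(dT\log K)$. For $K$-armed bandits at fixed
confidence and $T\ge K\log^2K$, regret $O(\sqrt{KT})$ against oblivious
adversaries forces regret $\Omega(\sqrt{KT}\log K)$ against adaptive ones,
although the adaptive minimax rate is only $\sqrt{KT\log K}$. Varying the
learning rate of our algorithm attains every optimal compromise. These results
are collected in Table~\ref{tab:rates}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.37\textwidth}
>{\raggedright\arraybackslash}p{0.36\textwidth}@{}}
\toprule
& Oblivious regret $\Bo$ & Adaptive regret $\Ba$\\
\midrule
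Earlier upper bound & $O(\sqrt{dT(\log K+L)})$ \cite{ZL22}
& $O(\sqrt{dT(\log K+L)})$ \cite{ZL22}\\
Earlier lower bound & $\Omega(\sqrt{dmT})$ in expectation \cite{Ito19}, and
$\Omega(\sqrt{dTL})$ \cite{BCC26}, for large $T$
& $\Omega(\sqrt{dT(\log K+L)})$ \cite{BCC26}, for large $T$\\
\textbf{This work, separately} & $\Theta(\min\{T,\sqrt{dT(m+L)}\})$
& $\Theta(\min\{T,\sqrt{dT(\log K+L)}\})$\\
\textbf{This work, jointly}
& \multicolumn{2}{l}{$\Ba=\Omega(\min\{T,dT\log K/\Bo\})$, with a matching algorithm}\\
\bottomrule
\end{tabular}
\caption{Regret at confidence $1-\delta$ for general $m\le d/2$, where
$L=\log(1/\delta)$.}
\label{tab:rates}
\end{table}

\section{Setting and problem formulation}
\label{sec:setting}

\paragraph{Preliminary definitions.}
Let $d\ge2$, $1\le m\le d-1$, $T\ge1$ and $\delta\in(0,1)$. We write
\[
\cX:=\{x\in\{0,1\}^d:\one^\top x=m\},\quad K:=\binom dm,\quad
s:=\min\{m,d-m\},\quad r:=\frac md,\quad L:=\log\frac1\delta .
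\]
Here $\one$ is the all-ones vector. The indicator vector of $S\subseteq[d]$ is
$\one_S$, and $\be_i:=\one_{\{i\}}$. We identify sets with their indicator
vectors, and recall that $2^s\le K\le(ed/s)^s$. We set $\sgn(0):=1$. For
$u\in(0,1)$, let
\[
v(u):=\min\{u,1-u\},\qquad h(u):=v(u)+\frac{v(u)^2}{r}.
\]

\paragraph{Probability notation.}
We write $\KL$ for the Kullback-Leibler divergence, $\kl(a,b)$ for its value
between Bernoulli laws, and $\TV$ for total variation distance. For $z\in\R$,
let $\rd(z)$ be a random element of $\{\lfloor z\rfloor,\lceil z\rceil\}$ with
mean $z$, drawn afresh at each use. Then $\E|\rd(z)|=|z|$ and
$\Var(\rd(z))\le|z|$.

If $\nu\in[0,1]^d$ has an integer sum, a \emph{rounding} of $\nu$ is any
random set $S$ with
\[
|S|=\one^\top\nu,\qquad \Pp(i\in S)=\nu_i,\qquad
\Pp(i,j\in S)\le\nu_i\nu_j\quad(i\ne j).
\]
If all $y_i$ have the same sign, then
$\Var(\sum_{i\in S}y_i)\le\sum_i\nu_iy_i^2$. Splitting a general $y\in\R^d$
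into its positive and negative parts gives
\begin{equation}\label{eq:roundvar}
\Var\Bigl(\sum_{i\in S}y_i\Bigr)\le2\sum_i\nu_iy_i^2 .
\end{equation}

\paragraph{Adversarial $m$-set bandit protocol.}
A loss vector $\ell\in\R^d$ is \emph{admissible} if $|x^\top\ell|\le1$ for all
$x\in\cX$. Comparing two actions that differ by one exchange shows that then
$|\ell_i-\ell_j|\le2$ for all $i,j$. In round $t$ the adversary fixes an
admissible $\ell_t$, and the learner draws $X_t\in\cX$ and observes
$Y_t:=X_t^\top\ell_t$. The regret is
\[
R_T(x):=\sum_{t=1}^T(X_t-x)^\top\ell_t,\qquad R_T:=\max_{x\in\cX}R_T(x).
\]
An adaptive adversary may choose $\ell_t$ as a function of the history
$\cH_{t-1}:=(X_\tau,Y_\tau)_{\tau<t}$. An oblivious adversary is a fixed
sequence. In our upper bound, the adversary may also see all the random draws
that the learner made before round $t$. We write $\E_t$ and $\Var_t$ for mean
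and variance given all this information.

An algorithm \emph{achieves} a pair $(\Bo,\Ba)$ if $\Pp(R_T>\Bo)\le\delta$ for
every oblivious adversary and $\Pp(R_T>\Ba)\le\delta$ for every adaptive
adversary. By conditioning, these bounds extend to adversaries that use
independent randomness.

\paragraph{Reduction to $m\le d/2$.}
As observed in~\cite{BCC26}, the vector
$\ell':=-\ell+\frac{\one^\top\ell}{d-m}\one$ satisfies
$(\one-x)^\top\ell'=x^\top\ell$ for all $x\in\cX$. The same holds with $m$ and
$d-m$ exchanged. Complementing actions therefore turns each of the two games
into the other, with the same feedback and regret. In all algorithms and
proofs we assume $m=s\le d/2$.

\section{Original contributions}

\subsection{Upper bound}

\begin{informaltheorem}[Informal version of Theorem~\ref{thm:upper} and
Proposition~\ref{prop:time}]
There is an algorithm with total expected running time $O(sT)$ whose regret
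against any adaptive adversary is $O(\sqrt{dT\log(K/\delta)})$ with
probability at least $1-\delta$. With another learning rate, its regret
against any oblivious adversary is $O(\sqrt{dT(s+\log(1/\delta))})$ with the
same probability.
\end{informaltheorem}

\paragraph{Challenges and techniques.}
Three steps of the algorithm of~\cite{BCC26} involve every item: the
least-squares loss estimate, the optimistic bonus behind the high-probability
bound, and the projection. In time $O(m)$ we can afford none of them.

We first replace the estimate. The learner draws an $m$-set, proposes at most
$m$ disjoint swaps, and performs each one according to a fair coin. The
correlation between a coin and the feedback reveals the loss difference of the
corresponding swap. With suitable proposal probabilities, the resulting
estimate has at most $2m$ nonzero entries and is unbiased up to a multiple of
$\one$. Its covariance is bounded by a diagonal matrix. This property does the
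job of the affine bound on leverage scores in~\cite{BCC26}, and here it has a
short direct proof.

The same draw gives a sparse nonnegative vector $\xi$ with mean $\one$. Any
dense correction to the losses, such as the bonus, can then be applied
sparsely and without bias, by multiplying it entrywise by $\xi$.

Finally, we never project. The state is a vector $\mu\in(0,1)^d$ whose sum may
differ from $m$, and the learner plays a rescaled copy of it. The rescaling
costs at most $2|\one^\top\mu-m|$ per round. We pay for it by adding
$5\sgn(\one^\top\mu-m)$ to every item loss, again through $\xi$. Each
coordinate is now updated separately, and can have its own step size at no
computational cost. We let the step size grow with $v(\mu_i)/r$. This lowers
the initial potential from order $m\log(d/m)$ to $3m$, which gives the
oblivious rate.

\subsection{Lower bound}

\begin{informaltheorem}[Informal version of Theorem~\ref{thm:lower} and
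Corollary~\ref{cor:frontier}]
Let $\delta\le1/25$ and $0<\Bo\le\Ba$. Up to universal constants, the pair
$(\Bo,\Ba)$ can be achieved if and only if
\[
\Bo\gtrsim\min\bigl\{T,\sqrt{dT(s+\log(1/\delta))}\bigr\}
\quad\text{and}\quad
\Ba\gtrsim\min\Bigl\{T,\frac{dT\log K}{\Bo}\Bigr\}.
\]
\end{informaltheorem}

\paragraph{Challenges and techniques.}
Take $m=1$ and consider an oblivious instance in which one arm is better than
the rest by about $\Delta$. A learner with regret $\Bo$ plays a typical other
arm only about $\Bo/(K\Delta)$ times. It thus collects about $\Delta\Bo/K$
nats of information on whether that arm is secretly good. For
$\Delta\approx K\log K/\Bo$ this is a small multiple of $\log K$, so among
polynomially many secretly good arms, some go unnoticed. As in~\cite{BCC26},
an adaptive adversary can withdraw the advantage of the others. This suggests
regret $\Delta T\approx KT\log K/\Bo$.

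The difficulty is that the limit on exploration holds only in oblivious
instances. A learner who notices that the adversary is adaptive is free to
explore more. The adaptive instance must therefore look like the oblivious
one, although it hides many good items.

Our adversary computes the learner's posterior probability that each item is
good, and subtracts it from the advantage of that item. The feedback then has
exactly the same conditional mean in both instances. We bound the remaining
divergence by the quadratic variation of the posterior probabilities. To keep
this small, the adversary withdraws an item as soon as its posterior has risen
from $r^{2/3}$ to $r^{1/3}$, long before the learner could be confident about
it. The total divergence is then $O(\Delta^2)$, whatever $d$, $m$ and $T$ are.

\section{Related work}

Cesa-Bianchi and Lugosi~\cite{CBL12} set up the general theory of adversarial
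combinatorial bandits. Bubeck et al.~\cite{BCK12} proved the bound
$O(\sqrt{dT\log K})$ in expectation against oblivious adversaries, and Combes
et al.~\cite{CTPL15} gave a polynomial-time algorithm for $m$-sets. Lower
bounds based on noise shared by all items are due to Cohen et
al.~\cite{CHK17} and Ito et al.~\cite{Ito19}. For oblivious adversaries, these
works leave a gap of $\sqrt{\log(d/m)}$, which still appears in the recent
summary of Cesa-Bianchi and Papini~\cite{CBP26}. For general action sets,
Wei~\cite{Wei26} obtains $\widetilde O(d\sqrt T)$ regret from a linear
optimization oracle and an optimal design.

The closest work is~\cite{BCC26}. Our upper bound follows it in keeping the
marginals away from $0$ and $1$ and in smoothing the comparator. Our lower
bound borrows its family of bounded feedback distributions, its idea of
deactivating good items, and its argument for counting the items that stay
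active.

For $m=1$, Sato and Ito~\cite{SI25} implement EXP3 in constant expected time
per round, with pseudo-regret $O(\sqrt{KT\log K})$. In that case the usual
loss estimate is already sparse. Also for $m=1$, the oblivious rate
$\sqrt{KT\log(1/\delta)}$ is due to Audibert and Bubeck~\cite{AB10} and
Gerchinovitz and Lattimore~\cite{GL16}. The latter also prove a trade-off
between expected regret and the tail of the regret. Like them and
Lattimore~\cite{Lat15}, we use a guarantee on one instance to limit
exploration. Qian and Wei~\cite{QW26} separate the two kinds of adversary for
a different question, the simultaneous control of static and dynamic regret.
We know of no earlier trade-off between the oblivious and the adaptive regret
of one algorithm.

Several ingredients of our algorithm have known origins. Estimating many
differences from one observation with random signs is Spall's simultaneous
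perturbation~\cite{Spa92}. The bonus is of the kind used in
EXP3.P~\cite{ACFS02} and in~\cite{ZL22}. Replacing a projection by a penalty
is in the spirit of Cutkosky and Orabona~\cite{CO18}. Larger steps on heavier
coordinates are how the INF forecaster removes a logarithm~\cite{AB10,ABL14},
and linearized bandit updates are studied by Zimmert and
Marinov~\cite{ZM24}. Our sampler combines pivotal rounding~\cite{DT98,Sri01}
with the bucketing, rejection and table-lookup methods of dynamic random
generation~\cite{HMM93,MVN03}.

\section{A time-optimal and Pareto-optimal algorithm for
\texorpdfstring{$m$}{m}-set bandits}

\subsection{A sparse loss estimate}
\label{sec:estimate}

Algorithm~\ref{alg:swap} plays one round with prescribed marginals $p$.

\begin{algorithm}[ht]
\caption{\textsc{Swap}$(p)$}
\label{alg:swap}
\begin{algorithmic}[1]
\Require $p\in(0,1)^d$ with $\one^\top p=m$
\State Draw a rounding $S$ of $p$. Let $w_i:=|p_i-\one\{i\in S\}|$ and
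$W:=\sum_{i\in S}w_i$
\State Draw $N\gets\rd(W/2)$
\State Independently draw a rounding $S^-$ of $(Nw_i/W)_{i\in S}$ and a
rounding $S^+$ of $(Nw_i/W)_{i\notin S}$
\State List $S^-$ as $a_1,\dots,a_N$ and $S^+$ as $b_1,\dots,b_N$, in
independent uniformly random orders
\State Draw independent uniform signs $\sigma_1,\dots,\sigma_N$ and play
$X\gets\one_S+\sum_{j:\sigma_j=1}(\be_{b_j}-\be_{a_j})$
\State Observe $Y=X^\top\ell$ and draw $\overline Y\in\{-1,1\}$ with mean $Y$
\State Return
$\displaystyle
\widehat\ell\gets4\overline Y\sum_{j=1}^N\sigma_j
\Bigl(\frac{\be_{b_j}}{w_{b_j}}-\frac{\be_{a_j}}{w_{a_j}}+\frac{\one_S}{W}\Bigr)$
and
$\displaystyle
\xi\gets\sum_{j=1}^N
\Bigl(\frac{2\be_{b_j}}{w_{b_j}}+\frac{\be_{a_j}}{w_{a_j}}+\frac{\one_S}{W}\Bigr)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:swap}
Algorithm~\ref{alg:swap} is well defined. For every admissible $\ell$, the
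following hold.
\begin{enumerate}
\item[(i)] $X\in\cX$, $\E X=p$ and $\E\xi=\one$. Moreover,
$\E\widehat\ell=\ell-\bar\ell\,\one$, where $\bar\ell$ is a convex combination
of $\ell_1,\dots,\ell_d$.
\item[(ii)] At most $2m$ entries of $\xi$ are nonzero, and
$|\widehat\ell_i|\le4\xi_i\le8/v(p_i)$ for every $i$.
\item[(iii)] For every $y\in\R^d$, both $\Var(y^\top\widehat\ell\,)$ and
$\Var(y^\top\xi)$ are at most $8\sum_iy_i^2/v(p_i)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:swap}. The shift $\bar\ell\,\one$ does not
affect comparisons between actions, since all actions have $m$ items.

\subsection{Algorithm and high-probability regret}
\label{sec:algorithm}

Algorithm~\ref{alg:main} has one parameter, an integer $n\ge1$ that sets the
learning rate $\eta=1/(dn)$. It stores a vector $\mu_t$ of integer multiples
of $\eta$. With $D_t:=\one^\top\mu_t-m$, the marginals it plays and the
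corrections it applies are
\begin{align}
p_t&:=\begin{cases}
\dfrac{m}{m+D_t}\,\mu_t&\text{if }D_t\ge0,\\[2ex]
\one-\dfrac{d-m}{d-m-D_t}\,(\one-\mu_t)&\text{if }D_t<0,
\end{cases}\label{eq:p}\\
c_{t,i}&:=5\sgn(D_t)+\beta\,\frac{\sgn(\mu_{t,i}-1/2)}{v(\mu_{t,i})}.
\label{eq:c}
\end{align}
The first term of $c_{t,i}$ drives the total mass towards $m$. The second is
the bonus, which drives each coordinate towards $1/2$. Entries of $p_t$ and
$c_t$ are computed only when needed.

\begin{algorithm}[ht]
\caption{Sparse updates without projection}
\label{alg:main}
\begin{algorithmic}[1]
\Require an integer $n\ge1$
\State If $n\le2^{14}$, play one fixed action in all rounds and stop
\State Set $\eta\gets1/(dn)$, $\beta\gets2^{12}\eta$, $\alpha\gets\beta m$ and
$\mu_1\gets r\one$
\For{$t=1,\dots,T$}
\State Run \textsc{Swap}$(p_t)$ to play $X_t$ and obtain $\widehat\ell_t$ and $\xi_t$
\For{each $i$ with $\xi_{t,i}\ne0$}\Comment{other coordinates do not change}
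\State $z_{t,i}\gets\widehat\ell_{t,i}+c_{t,i}\,\xi_{t,i}$
\State $\mu_{t+1,i}\gets$ the point of $[\alpha,1-\alpha]$ closest to
$\mu_{t,i}-\eta\rd\bigl(h(\mu_{t,i})z_{t,i}\bigr)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $n\ge1$, every adaptive adversary and every $x\in\cX$,
Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:mgf}
\E\exp\Bigl(\frac{R_T(x)}{dn}\Bigr)\le\exp\Bigl(3s+\frac{2^{15}T}{dn^2}\Bigr).
\end{equation}
Hence, for every $\delta\in(0,1)$, it achieves the pair
\begin{equation}\label{eq:pair}
\Bo(n):=dn(3s+L)+\frac{2^{15}T}{n},\qquad \Ba(n):=\Bo(n)+dn\log K .
\end{equation}
In particular, let $n=\lceil\sqrt{2^{15}T/(dM)}\,\rceil$. Each of the
following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $M=3s+\log(K/\delta)$, then $R_T\le841\sqrt{dT\log(K/\delta)}$.
\item[(b)] If $M=3s+L$ and the adversary is oblivious, then
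$R_T\le364\sqrt{dT(3s+\log(1/\delta))}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Let $q$ be a slightly smoothed copy of $x$. We track the potential
$\sum_i\int_{q_i}^{\mu_{t,i}}(u-q_i)/h(u)\,du$, which starts below $3m$. Put
$\Lambda_t:=\sum_i|\mu_{t,i}-q_i|/v(\mu_{t,i})$. The second-order change of
the potential and the variance of its first-order change are both
$O(\eta^2(d+\Lambda_t))$. The bonus contributes a drift of at most
$-\eta\beta(\Lambda_t-2d)$, which cancels the terms in $\Lambda_t$. Thus the
exponential moment of the potential plus $\eta$ times the regret grows by a
factor $e^{O(\eta^2d)}$ per round. Appendix~\ref{app:upper} has the full
proof.
\end{proof}

Part (a) is the rate of~\cite[Theorem~1]{BCC26}. Our constant, which we have
not optimized, is larger than their $160$.

\subsection{Implementation in optimal time}
\label{sec:time}

We use a word RAM with words of $O(\log(dn))$ bits. Integer arithmetic,
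shifts, and drawing a uniform integer from a given range take unit time. So
does the draw of $\overline Y$, which is the only step that reads the
feedback. An action is reported as a list of $s$ items, either those selected
or those left out.

\begin{proposition}\label{prop:time}
Against every adaptive adversary, Algorithm~\ref{alg:main} can be run exactly
in expected total time $O(d+sT)$ with $O(d)$ words of memory. For the choices
of $n$ in Theorem~\ref{thm:upper}(a) and (b), the time is $O(sT)$ and the
words have $O(\log(dT))$ bits.
\end{proposition}

\begin{proof}[Proof sketch]
Only the roundings $S$ and $S^+$ involve more than $O(m)$ items. We keep the
items packed into $O(m)$ blocks of mass at most one, round the vector of block
masses, and draw one item from each selected block by rejection. Only $2m$
items are repacked in each round. Appendix~\ref{app:time} has the full proof.
\end{proof}

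The time $O(sT)$ is optimal even for algorithms that report only changes to
their action. Indeed, let $\ell_1=0$ and $\ell_t=X_{t-1}/m$. Then
$Y_t=1-|X_t\setminus X_{t-1}|/m$ for $t\ge2$, while a uniformly random fixed
action has expected total loss $r(T-1)\le(T-1)/2$. Therefore
\[
\sum_{t=2}^T|X_t\setminus X_{t-1}|\ge m\Bigl(\frac{T-1}2-R_T\Bigr).
\]

\subsection{Matching high-probability lower bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $1\le m\le d-1$, $T\ge1$ and $\delta\le1/25$. If a randomized
algorithm achieves $(\Bo,\Ba)$, then, with $c=2^{-26}$,
\begin{equation}\label{eq:frontier}
\Bo\ge c\min\bigl\{T,\sqrt{dT(s+L)}\bigr\}
\qquad\text{and}\qquad
\Ba\ge c\min\Bigl\{T,\frac{dT\log K}{\Bo}\Bigr\}.
\end{equation}
Moreover, $\Ba\ge(c/2)\min\{T,\sqrt{dT\log(K/\delta)}\}$.
\end{theorem}

\begin{proof}[Proof sketch]
For the first inequality, we plant random signs on about $m$ items. An
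item-by-item comparison gives the term $s$, and a single change of measure
gives the term $L$. For the second, the guarantee $\Bo$ limits exploration in
a reference instance. The adversary that subtracts posterior probabilities is
close to this instance in total variation, so the limit carries over. With
probability at least $3/4$, at least $m$ good items then stay active to the
end. They form an action that beats the learner by a constant multiple of
$\Delta T$ in expectation. Appendix~\ref{app:lower} has the full proof.
\end{proof}

The map $\ell\mapsto(\ell+\one/m)/2$ transfers the theorem, with a smaller
$c$, to action losses in $[0,1]$. We close by showing that
\eqref{eq:frontier} is the only obstruction.

\begin{corollary}\label{cor:frontier}
If $0<\Bo\le\Ba$ satisfy \eqref{eq:frontier} with $c=2^{19}$, then
Algorithm~\ref{alg:main} achieves $(\Bo,\Ba)$ for some $n$.
\end{corollary}

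\begin{proof}
Since $R_T\le2T$, we may assume $\Bo<2T$, and then
$\Bo\ge2^{19}\sqrt{dT(s+L)}$. Take
$n=\lceil2^{16}T/\Bo\rceil\le2^{17}T/\Bo$. By \eqref{eq:pair},
$\Bo(n)\le\Bo/4+\Bo/2$. If $\Ba\ge2T$, we are done. Otherwise
$dn\log K\le2^{17}dT\log K/\Bo\le\Ba/4$, so $\Ba(n)\le\Ba$.
\end{proof}

\appendix
\section*{Appendix}

\section{Proofs from Section~\ref{sec:estimate}}
\label{app:swap}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
\textbf{The procedure is well defined.}
Since $|S|=m=\one^\top p$,
\[
W=\sum_{i\in S}(1-p_i)=\sum_{i\notin S}p_i=\sum_{i\notin S}w_i\in(0,m].
\]
We have $v(p_i)\le w_i\le\min\{1,W\}$ and
$N\le\lceil W/2\rceil\le\max\{1,W\}$. Hence $Nw_i/W\le1$. Both vectors in
line~3 therefore have entries in $[0,1]$ and sum $N$. Roundings of such
vectors exist, and are constructed in Appendix~\ref{app:time}. The swaps are
disjoint, so $X\in\cX$.

We use the following fact repeatedly. Given $(S,N)$, for each $j\le N$ the
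items $a_j$ and $b_j$ are independent, with laws $(w_i/W)_{i\in S}$ and
$(w_i/W)_{i\notin S}$. Write
\[
\zeta_j:=\frac{\be_{b_j}}{w_{b_j}}-\frac{\be_{a_j}}{w_{a_j}}+\frac{\one_S}W,
\qquad\text{so that}\qquad
\widehat\ell=4\overline Y\sum_{j=1}^N\sigma_j\zeta_j .
\]

\medskip\noindent\textbf{Means.}
We have $\E[\be_{b_j}-\be_{a_j}\mid S,N]=(p-\one_S)/W$ and $\E[N\mid S]=W/2$.
Thus $\E[X\mid S]=\one_S+(p-\one_S)/4$, which gives $\E X=p$. Likewise
$\E[\xi\mid S,N]=(2N/W)\one$, so $\E[\xi\mid S]=\one$.

Given $S$, $N$ and the two lists, $Y$ equals a constant plus
$\frac12\sum_j\sigma_j(\ell_{b_j}-\ell_{a_j})$. The conditional mean of
$\widehat\ell$ is therefore $2\sum_j(\ell_{b_j}-\ell_{a_j})\zeta_j$. Let
$\ell^-:=\sum_{i\in S}w_i\ell_i/W$ and $\ell^+:=\sum_{i\notin S}w_i\ell_i/W$.
Then
\[
W\,\E\bigl[(\ell_{b_j}-\ell_{a_j})\zeta_{j,i}\mid S,N\bigr]=
\begin{cases}
\ell_i-\ell^-&\text{if }i\notin S,\\
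-(\ell^+-\ell_i)+(\ell^+-\ell^-)=\ell_i-\ell^-&\text{if }i\in S.
\end{cases}
\]
Hence $\E[\widehat\ell\mid S]=\ell-\ell^-\one$. This proves (i) with
$\bar\ell=\E\ell^-$.

\medskip\noindent\textbf{Support and range.}
The support of $\xi$ lies in $S\cup S^+$, which has $m+N\le2m$ elements.
Comparing the sums term by term gives $|\widehat\ell_i|\le4\xi_i$. For
$i\notin S$ we have $\xi_i\le2/w_i$. For $i\in S$ we have
$\xi_i\le1/w_i+N/W\le2/w_i$. This proves (ii).

\medskip\noindent\textbf{Variances.}
Let $V_y:=\sum_iy_i^2/w_i\le\sum_iy_i^2/v(p_i)$. Given $(S,N)$,
\[
y^\top\zeta_j=\frac{y_{b_j}}{w_{b_j}}
-\Bigl(\frac{y_{a_j}}{w_{a_j}}-\frac{y^\top\one_S}{W}\Bigr),
\]
where the bracket is the centered version of $y_{a_j}/w_{a_j}$ and is
independent of $b_j$. Therefore $\E[(y^\top\zeta_j)^2\mid S,N]\le V_y/W$.
Since $\overline Y^2=1$ and the signs are independent,
\[
\E\bigl[(y^\top\widehat\ell\,)^2\mid S\bigr]
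=16\,\E\Bigl[\sum_{j=1}^N(y^\top\zeta_j)^2\Bigm|S\Bigr]\le8V_y .
\]
Next,
$y^\top\xi=\sum_{i\in S^+}2y_i/w_i+\sum_{i\in S^-}y_i/w_i+Ny^\top\one_S/W$.
By conditional independence and \eqref{eq:roundvar},
$\Var(y^\top\xi\mid S,N)\le8NV_y/W$, whose mean given $S$ is $4V_y$. Also
$\Var(N\mid S)\le W/2$, and $(y^\top\one)^2\le2WV_y$ by Cauchy-Schwarz. Thus
\[
\Var\bigl(\E[y^\top\xi\mid S,N]\bigm|S\bigr)
=\frac{4(y^\top\one)^2}{W^2}\Var(N\mid S)\le4V_y .
\]
So $\Var(y^\top\xi\mid S)\le8V_y$. Since $\E[y^\top\xi\mid S]$ does not depend
on $S$, (iii) follows.
\end{proof}

\section{Proofs from Section~\ref{sec:algorithm}}
\label{app:upper}

In the three lemmas below, $n>2^{14}$. Put $\lambda:=\beta d=2^{12}/n<1/4$, so
that $\beta\le\alpha=\lambda r\le r$. When the round is fixed, we drop the
index $t$ and write $v_i:=v(\mu_i)$ and $h_i:=h(\mu_i)$. Let
\[
\widetilde z_i:=\rd(h_iz_i)/h_i ,
\]
with the draw made by the algorithm. If $\xi_i=0$, then $\widehat\ell_i=0$ and
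we set $z_i=\widetilde z_i=0$. Before it is clipped to $[\alpha,1-\alpha]$,
the new value of coordinate $i$ is $\mu_i-\eta h_i\widetilde z_i$.

\begin{lemma}\label{lem:inv}
In every round, $\mu\in[\alpha,1-\alpha]^d$ and $\one^\top\mu\le2m$. The
vector $p$ lies in $(0,1)^d$ and has sum $m$. Moreover, for every $i$,
\begin{gather}
\|p-\mu\|_1=|D|,\qquad v(p_i)\ge v_i/2,\qquad p_i\le\mu_i+r,\label{eq:pfacts}\\
\E_t|z_i|\le10,\qquad \E_t\widetilde z_i^{\,2}\le\frac{410}{v_i},\qquad
\eta\|\widetilde z\|_1\le\frac1{49},\qquad
\eta h_i|\widetilde z_i|\le\frac{v_i}{49}.\label{eq:zfacts}
\end{gather}
\end{lemma}

\begin{proof}
The claims on $\mu$ hold in round $1$. Assume them in the current round, so
that $|D|\le m\le d-m$. If $D\ge0$, then $p_i\in[\mu_i/2,\mu_i]$. If $D<0$,
then $1-p_i\in[(1-\mu_i)/2,1-\mu_i]$ and
$p_i-\mu_i\le|D|/(d-m+|D|)\le r$. In both cases $\one^\top p=m$ and all
coordinates move in the same direction. This gives the claims on $p$.

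Since $\beta\le\alpha\le v_i$, we have $|c_i|\le6$. Lemma~\ref{lem:swap} gives
$|z_i|\le10\xi_i\le40/v_i$. Hence $\E_t|\widetilde z_i|=\E_t|z_i|\le10$ and
$|\widetilde z_i|\le|z_i|+1/h_i\le41/v_i$. These two bounds give the bound on
$\E_t\widetilde z_i^{\,2}$. As $\widetilde z$ has at most $2m$ nonzero entries,
\[
\eta\|\widetilde z\|_1\le\frac{82m\eta}{\alpha}=\frac{82}{2^{12}}\le\frac1{49},
\qquad
\frac{\eta h_i|\widetilde z_i|}{v_i}
\le41\eta\Bigl(\frac1{v_i}+\frac1r\Bigr)\le\frac{82\eta}{\alpha}\le\frac1{49}.
\]
It remains to bound the total mass in the next round. If $D\ge0$, then
$c_i\ge4$, so $z_i\ge0$ by Lemma~\ref{lem:swap}(ii), and no coordinate
increases. If $D<0$, the total mass is below $m$ and each coordinate increases
by at most $\mu_i/49$. In both cases the new mass is at most $2m$.
\end{proof}

Fix $x\in\cX$ and let $q:=(1-\lambda)x+\lambda r\one$. Then $\one^\top q=m$,
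and $q\in[\alpha,1-\alpha]^d$ because $r\le1/2$. Define
\[
\phi_i(u):=\int_{q_i}^u\frac{a-q_i}{h(a)}\,da\ge0,\qquad
\Phi_t:=\sum_{i=1}^d\phi_i(\mu_{t,i}).
\]
In a fixed round, let
\[
y:=\mu-q,\qquad \Lambda:=\sum_i\frac{|y_i|}{v_i},\qquad
Q:=2\eta^2\sum_ih_i\Bigl(1+\frac{|y_i|}{v_i}\Bigr)\widetilde z_i^{\,2}.
\]

\begin{lemma}\label{lem:potential}
We have $\Phi_1\le3m$. In every round,
$\Phi_{t+1}-\Phi_t\le-\eta y^\top\widetilde z+Q$.
\end{lemma}

\begin{proof}
If $x_i=0$, then $q_i\le r$, and $h(a)\ge a$ on $[q_i,r]$ gives
$\phi_i(r)\le r$. If $x_i=1$, we use $h(a)\ge a^2/r$ below $1/2$ and
$h(a)\ge1-a$ above $1/2$ to get
\[
\phi_i(r)=\int_r^{q_i}\frac{q_i-a}{h(a)}\,da
\le\int_r^{1/2}\frac r{a^2}\,da+\frac12\le\frac32 .
\]
Hence $\Phi_1\le dr+3m/2\le3m$.

Let $|u-\mu_i|\le v_i/4$. Then $v(u)\in[3v_i/4,5v_i/4]$, so
\[
h(u)\ge\frac9{16}h_i,\qquad
|h(u)-h_i|\le|u-\mu_i|\Bigl(1+\frac{9v_i}{4r}\Bigr)
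\le\frac{9h_i}{4v_i}\,|u-\mu_i| .
\]
It follows that
\[
|\phi_i'(u)-\phi_i'(\mu_i)|
\le\frac{|u-\mu_i|}{h(u)}+|y_i|\,\frac{|h(u)-h_i|}{h(u)h_i}
\le\frac{4|u-\mu_i|}{h_i}\Bigl(1+\frac{|y_i|}{v_i}\Bigr).
\]
By \eqref{eq:zfacts}, we may integrate this bound from $\mu_i$ to
$\mu_i-\eta h_i\widetilde z_i$. As $\phi_i'(\mu_i)=y_i/h_i$, we obtain
\[
\phi_i(\mu_i-\eta h_i\widetilde z_i)-\phi_i(\mu_i)
\le-\eta y_i\widetilde z_i
+2\eta^2h_i\Bigl(1+\frac{|y_i|}{v_i}\Bigr)\widetilde z_i^{\,2}.
\]
The function $\phi_i$ decreases up to $q_i\in[\alpha,1-\alpha]$ and increases
afterwards, so clipping cannot increase it. Summing over $i$ finishes the
proof.
\end{proof}

\begin{lemma}\label{lem:step}
The variable $\Psi_t:=\eta(Y-x^\top\ell-y^\top\widetilde z)+Q$ satisfies
$\E_te^{\Psi_t}\le\exp(2^{15}\eta^2d)$.
\end{lemma}

\begin{proof}
\textbf{The drift.}
For each $i$, either $y_i\sgn(\mu_i-1/2)=|y_i|$, or $q_i$ lies between $\mu_i$
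and a nearest endpoint of $[0,1]$, in which case $|y_i|\le v_i$. In both cases
$y_i\sgn(\mu_i-1/2)/v_i\ge|y_i|/v_i-2$. Since $\one^\top y=D$, \eqref{eq:c}
gives
\[
y^\top c\ge5|D|+\beta(\Lambda-2d).
\]
Let $\widetilde\ell:=\E_t\widehat\ell=\ell-\bar\ell\,\one$. Then
$\|\widetilde\ell\|_\infty\le2$ and $\E_t\widetilde z=\widetilde\ell+c$. The
vector $r\one$ is an average of actions, so $(q-x)^\top\ell\le2\lambda$. Since
$p$ and $q$ have the same sum, \eqref{eq:pfacts} gives
\[
\E_t[Y-x^\top\ell]\le(p-q)^\top\widetilde\ell+2\lambda
\le y^\top\widetilde\ell+2|D|+2\lambda .
\]
Subtracting $\E_ty^\top\widetilde z$ and using $\lambda=\beta d$, we get
\begin{equation}\label{eq:drift}
\eta\,\E_t[Y-x^\top\ell-y^\top\widetilde z]\le\eta\beta(4d-\Lambda)
=\eta^2(16384\,d-4096\,\Lambda).
\end{equation}

\medskip\noindent\textbf{The second-order term.}
We have $\sum_iv_i\le2m$ and $\|y\|_1\le3m$. By \eqref{eq:zfacts},
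\begin{equation}\label{eq:EQ}
\E_tQ\le820\eta^2\sum_i\Bigl(1+\frac{v_i}r\Bigr)\Bigl(1+\frac{|y_i|}{v_i}\Bigr)
\le820\eta^2(6d+\Lambda).
\end{equation}
Again by \eqref{eq:zfacts}, and since $v_i+|y_i|\le3/2$,
\[
0\le Q=2\sum_i\frac{\eta h_i|\widetilde z_i|}{v_i}\,(v_i+|y_i|)\,\eta|\widetilde z_i|
\le\frac3{49^2}\le\frac1{800}.
\]

\medskip\noindent\textbf{The variance.}
As $|y_i|\le1$, we have $\sum_iy_i^2/v(p_i)\le2\Lambda$. By
Lemma~\ref{lem:swap}(iii), the conditional standard deviations of
$y^\top\widehat\ell$ and $\sum_iy_ic_i\xi_i$ are at most $4\sqrt\Lambda$ and
$24\sqrt\Lambda$. Hence $\Var_t(y^\top z)\le784\Lambda$. Given $z$, the errors
$\widetilde z_i-z_i$ are independent and centered, with variances at most
$|z_i|/h_i\le|z_i|/v_i$. They add at most $10\Lambda$, so
$\Var_t(y^\top\widetilde z)\le794\Lambda$. Therefore
\begin{equation}\label{eq:var}
\Var_t\Psi_t\le3\Bigl(\eta^2+794\eta^2\Lambda+\frac{\E_tQ}{800}\Bigr)
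\le\eta^2\bigl(3+2382\Lambda+4(6d+\Lambda)\bigr).
\end{equation}

\medskip\noindent\textbf{Conclusion.}
We have $|\Psi_t|\le2\eta+1/49+1/800\le1/2$. Apply $e^u\le1+u+u^2$, valid for
$|u|\le1$, to $\Psi_t-\E_t\Psi_t$. With \eqref{eq:drift}, \eqref{eq:EQ} and
\eqref{eq:var}, this yields
\[
\log\E_te^{\Psi_t}\le\E_t\Psi_t+\Var_t\Psi_t
\le\eta^2(21328\,d+3-890\,\Lambda)\le2^{15}\eta^2d.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n\le2^{14}$, then $R_T(x)\le2T\le2^{15}T/n$, and \eqref{eq:mgf} holds.
Otherwise, Lemma~\ref{lem:potential} gives
$\eta(Y_t-x^\top\ell_t)\le\Phi_t-\Phi_{t+1}+\Psi_t$. Summing over $t$, we get
$\eta R_T(x)\le3m+\sum_t\Psi_t$. Lemma~\ref{lem:step} and the tower property
now give \eqref{eq:mgf}.

By Markov's inequality, every fixed $x$ satisfies
$\Pp(R_T(x)>\Bo(n))\le\delta$ and $\Pp(R_T(x)>\Ba(n))\le\delta/K$. Against an
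oblivious adversary the best action is fixed, so the first bound applies to
$R_T$. Against an adaptive adversary we take a union bound in the second. This
proves \eqref{eq:pair}.

In cases (a) and (b), the relevant bound is
$dnM+2^{15}T/n\le2\sqrt{2^{15}dTM}+dM$. If $dM\le T$, this is at most
$364\sqrt{dTM}$. If $dM>T$, then $R_T\le2T\le2\sqrt{dTM}$. This proves (b).
For (a), $K\ge2^s$ gives $M\le(1+3/\log2)\log(K/\delta)$, and
$364\sqrt{1+3/\log2}<841$.
\end{proof}

\section{Implementation in optimal time}
\label{app:time}

This appendix proves Proposition~\ref{prop:time}. We may assume $n>2^{14}$.

\subsection{Rounding a short vector}

We recall pivotal rounding~\cite{DT98,Sri01}. Take a vector in $[0,1]^k$ with
an integer sum. If it has a fractional entry, it has two, say $a$ and $b$.
Replace them by $a+\tau$ and $b-\tau$, where $\tau$ has mean zero and takes
the values $\min\{1-a,b\}$ and $-\min\{a,1-b\}$. At least one of the two
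entries becomes integral, so the process ends in time $O(k)$. The sum is
preserved and each entry is a martingale. Each product of two distinct entries
is a supermartingale, because $\E[(a+\tau)(b-\tau)]=ab-\E\tau^2$. The final
vector is therefore a rounding.

\subsection{Blocks}

Let the \emph{size} $\omega_i$ of item $i$ be the least integer power of two
that is at least $\mu_i+r$. By Lemma~\ref{lem:inv}, $p_i\le\omega_i$ and
$\sum_i\omega_i\le6m$. Each item of size at least $1$ is a block by itself.
The other items are kept in $12m$ \emph{bins}, each of total size at most $1$.
The bins are the remaining blocks. Each bin stores its total size, its number
of items, and the sum of their $\mu_i$.

After an update, we remove the at most $2m$ changed items and recompute their
sizes. By \eqref{eq:zfacts}, a size changes by a factor of at most two. We
reinsert the items of size at most $1/2$ in one sweep over the bins, moving on
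whenever the current bin has total size above $1/2$. The sweep cannot run out
of bins, since the total size is at most $6m$. It takes $O(m)$ steps. The
initial packing is built in the same way, in $O(d)$ steps.

\begin{lemma}\label{lem:bin}
With $O(d)$ preprocessing time and memory in total, the bins support
insertions and deletions in amortized time $O(1)$. They also support, in time
$O(1)$, a \emph{trial} that returns each item $i$ of a given bin with
probability $p_i/2$ and otherwise fails.
\end{lemma}

\begin{proof}
Let $J:=\lceil\log_2(1/r)\rceil$. Every size in a bin is $2^{-j}$ for some
$j\in[J]$. For each $j$, the bin keeps its $n_j$ items of size $2^{-j}$ in a
resizable array. Each item records its position, and a deleted item is
replaced by the last one. All arrays together take $O(d+mJ)=O(d)$ words.

Let $k_j:=\lceil Jn_j2^{-j}\rceil$, so that $\sum_jk_j\le2J$. The bin also
stores the bit string $1^{k_1}0\,1^{k_2}0\cdots1^{k_J}0$, of length at most
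$3J=O(\log d)$. The position of its $u$-th one, or of its $u$-th zero, can be
found in time $O(1)$. To do so, cut the string into $O(1)$ pieces of
$\lceil\frac12\log_2d\rceil$ bits, and use a table of counts and positions for
all possible pieces. One such table serves all bins and is built in time
$O(d)$. Changing one $k_j$ takes two of these queries and $O(1)$ shifts.

A trial draws $u$ uniformly from $[2J]$, and fails if $u>\sum_jk_j$. Otherwise
the position of the $u$-th one identifies an index $j$, which is thus chosen
with probability $k_j/(2J)$. The trial picks a uniform item $i$ of array $j$
and returns it with probability $Jn_jp_i/k_j\le1$. The product of the three
probabilities is $p_i/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:time}}

We maintain $D$. By \eqref{eq:p}, $p_i$ is the same affine function of $\mu_i$
for all $i$. Hence any $p_i$, and the $p$-mass of any block, is available in
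time $O(1)$.

The set $S^-$ comes from pivotal rounding on $m$ entries. The sets $S$ and
$S^+$ are roundings of $\nu_i=\kappa p_i\one\{i\notin I\}$, with $(\kappa,I)$
equal to $(1,\varnothing)$ and $(N/W,S)$ respectively. We compute the
$\nu$-masses of all blocks in time $O(m)$ by subtracting the contributions of
the items of $I$. Each mass is at most $1$. This is clear if $\kappa\le1$, and
if $\kappa>1$ then the total mass is $N=1$.

Apply pivotal rounding to the block masses. From a selected singleton, take
its item. In a selected bin $\mathcal B$, repeat trials until an item outside
$I$ is returned. This item is $i$ with probability $\nu_i/\nu(\mathcal B)$. So
each item $i$ is chosen with probability $\nu_i$. Two items of one block are
never chosen together, and items $i,j$ of different blocks are chosen together
with probability at most $\nu_i\nu_j$. The result is a rounding of $\nu$.

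A bin $\mathcal B$ is selected with probability
$\kappa\,p(\mathcal B\setminus I)$, and it then needs
$2/p(\mathcal B\setminus I)$ trials on average. Given $(\kappa,I)$, the
expected number of trials is thus at most $24m\kappa$. Since $\E_t\kappa\le1$,
it is $O(m)$ in each round, whatever the past. Once $\sum_j\sigma_j$ is known,
each of the at most $2m$ relevant entries of $\widehat\ell$, $\xi$ and $z$ is
computed in time $O(1)$. The expected total time is $O(d+mT)$.

All $\mu_i$ are integer multiples of $\eta$, since $r$, $\alpha$ and $1$ are.
In each round, the numbers $p_i$, $w_i$ and $W$ have a common denominator of
size $\poly(d,n)$, and so do the numbers $Nw_i/W$. Pivotal rounding preserves
a common denominator. Every other quantity comes from these by $O(1)$ rational
operations. Hence all numbers and probabilities are represented exactly with
$O(\log(dn))$ bits.

Finally, for the choices in Theorem~\ref{thm:upper}(a) and (b), we have
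$n=O(\sqrt T)$, and $n>2^{14}$ implies $T\ge d$.\qed

\section{Proof of the matching lower bounds}
\label{app:lower}

Fix $\delta\le1/25$ and an algorithm that achieves $(\Bo,\Ba)$. We view it as
a sequence of probability kernels from $\cH_{t-1}$ to $X_t$. These kernels are
the same in all instances. By the chain rule, the divergence between two laws
of $\cH_T$ is then the sum of the expected divergences between the conditional
laws of the $Y_t$. We also use Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and
the bound
\begin{equation}\label{eq:kl}
a\log(1/b)\le\kl(a,b)+\log2 .
\end{equation}

\subsection{Preliminary lemmas}

Let $Z_1,\dots,Z_T$ be independent and uniform on $[-1,1]$, and let
$g(z):=(1-z^2)/2$. Then $0\le g(Z_t)\le1/2$, $\E g(Z_t)=1/3$ and
$\E[g(Z_t)^2]=2/15$. For some $\Delta\in(0,1/4]$ and $\varepsilon:=\Delta/m$,
all our instances have the form
\begin{equation}\label{eq:instance}
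\ell_t=\frac{Z_t}{m}\one-\varepsilon g(Z_t)\,\theta_t ,
\end{equation}
where $\theta_t\in[-1,1]^d$ is chosen before $Z_t$ is drawn. The loss of an
action $x$ is $Z_t+ug(Z_t)$ with $u=-\varepsilon x^\top\theta_t\in[-1/4,1/4]$.
The regret is
\begin{equation}\label{eq:regret}
R_T=\varepsilon\max_{x\in\cX}\sum_{t=1}^Tg(Z_t)(x-X_t)^\top\theta_t\le\Delta T .
\end{equation}
Up to scaling, this noise model and parts (i) and (ii) of the next lemma come
from~\cite{BCC26}. Part (iii) is what lets us hide adaptivity.

\begin{lemma}\label{lem:channel}
Let $Z$ be uniform on $[-1,1]$, and let $|u|,|u'|\le1/4$.
\begin{enumerate}
\item[(i)] $Z+ug(Z)$ lies in $[-1,1]$ and has a density $f_u$ there with
values in $[2/5,2/3]$.
\item[(ii)] $\KL(f_u\|f_{u'})\le4(u-u')^2$.
\item[(iii)] Let $\mathsf u\in[-1/4,1/4]$ be random and independent of $Z$,
and let $f$ be the density of $Y=Z+\mathsf u\,g(Z)$. Then
$\KL(f\|f_{\E\mathsf u})\le72\Var(\E[\mathsf u\mid Y])$.
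\end{enumerate}
\end{lemma}

\begin{proof}
The map $z\mapsto y=z+ug(z)$ fixes $\pm1$ and has derivative $1-uz>0$. Put
$\varrho:=1-2uy+u^2$. Substituting for $y$ gives
$\varrho=(1-uz)^2\in[9/16,25/16]$. Hence $f_u(y)=\frac12\varrho^{-1/2}$, which
proves (i). Since $(u-y)^2\le\varrho$,
\[
|\partial_uf_u(y)|=\frac{|u-y|}{2\varrho^{3/2}}\le\frac89,\qquad
|\partial_u^2f_u(y)|=\frac{|3(u-y)^2/\varrho-1|}{2\varrho^{3/2}}\le\frac{64}{27}.
\]
Every density $f$ on $[-1,1]$ satisfies
$\KL(f\|f_{u'})\le\int(f-f_{u'})^2/f_{u'}\le5\|f-f_{u'}\|_\infty^2$. With the
bound on the first derivative, this gives (ii).

For (iii), Taylor's formula gives
$\|f-f_{\E\mathsf u}\|_\infty\le\frac{32}{27}\Var(\mathsf u)$, so
$\KL(f\|f_{\E\mathsf u})\le8\Var(\mathsf u)^2$. Since
$\E[Y\mid\mathsf u]=\mathsf u/3$ and $|Y|\le1$,
\[
\tfrac13\Var(\mathsf u)=\Cov(\mathsf u,Y)=\Cov(\E[\mathsf u\mid Y],Y)
\le\sqrt{\Var(\E[\mathsf u\mid Y])}.\qedhere
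\]
\end{proof}

By part (i), the losses \eqref{eq:instance} are admissible.

\begin{lemma}\label{lem:mean}
If an instance \eqref{eq:instance} has $\E R_T\ge\Delta T/12$, then
$\Ba\ge\Delta T/24$. If the instance is oblivious, then also
$\Bo\ge\Delta T/24$.
\end{lemma}

\begin{proof}
By \eqref{eq:regret},
$\E R_T\le\Delta T/24+\Delta T\,\Pp(R_T\ge\Delta T/24)$. The last probability
is therefore at least $1/24>\delta$.
\end{proof}

\subsection{An \texorpdfstring{$\Omega(\sqrt{dT(m+\log(1/\delta))})$}{oblivious}
lower bound}

\begin{proposition}\label{prop:obl}
We have $\Bo\ge2^{-10}\min\{T,\sqrt{dmT}\}$. If $L>32$, then also
$\Bo\ge2^{-10}\min\{T,\sqrt{dTL}\}$.
\end{proposition}

\begin{proof}
\textbf{The instance.}
Let $k:=\lfloor d/m\rfloor\ge2$ and $\rho:=1/(2k)\le r$. Take
$\theta_t=\theta$ for all $t$. The entries of $\theta$ are independent, equal
to $1$ and to $-1$ with probability $\rho$ each, and $0$ otherwise. Thus
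$\Pp(\theta_i=0)\ge1/2$. Let $M:=\max_{x\in\cX}x^\top\theta$. Choosing the best
item from each of $m$ disjoint groups of size $k$ shows that
\[
\E M\ge m\bigl(1-(1-\rho)^k-\rho^k\bigr)\ge\frac{3m}8 .
\]
Indeed, the bracket equals $3/8$ for $k=2$, and is at least
$1-e^{-1/2}-6^{-3}$ for $k\ge3$. The regret is
$R_T=\varepsilon\sum_tg(Z_t)(M-X_t^\top\theta)$, a sum of nonnegative terms.

\medskip\noindent\textbf{The first bound.}
Let $\Delta:=\frac1{32}\min\{1,\sqrt{dm/T}\}$ and $T_i:=\sum_tX_{t,i}$. Let
$P_i^b$ be the law of $((\theta_j)_{j\ne i},\cH_T)$ given $\theta_i=b$, and put
$\tau_i:=\E[T_i\mid\theta_i=0]$. Then $\sum_i\tau_i\le2mT$. The chain rule and
Lemma~\ref{lem:channel}(ii) give
$\KL(P_i^0\|P_i^{\pm1})\le4\varepsilon^2\tau_i$. Hence
$\TV(P_i^1,P_i^{-1})\le2\varepsilon\sqrt{2\tau_i}$. By Cauchy-Schwarz,
\[
\sum_i\E[\theta_iT_i]\le\rho T\sum_i\TV(P_i^1,P_i^{-1})
\le4rT\varepsilon\sqrt{dmT}=4mT\Delta\sqrt{\frac T{dm}}\le\frac{mT}8 .
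\]
So $\E R_T\ge\frac\varepsilon3(\frac38-\frac18)mT=\Delta T/12$, and
Lemma~\ref{lem:mean} gives the claim.

\medskip\noindent\textbf{The second bound.}
Let $\Delta:=\frac1{16}\min\{1,\sqrt{dL/T}\}$. Let $P_1$ be the law of
$(\theta,\cH_T)$. Let $P_0$ be its law when $\theta$ is drawn in the same way
but the feedback is $Y_t=Z_t$. Under $P_0$, the history is independent of
$\theta$. Therefore
\[
\KL(P_0\|P_1)\le4\varepsilon^2\sum_t\E_{P_0}[(X_t^\top\theta)^2]
=8\varepsilon^2\rho mT\le\frac{8\Delta^2T}d\le\frac L{32}.
\]
The variable $\Gamma:=\sum_t\one\{|Y_t|\le1/2\}(M-X_t^\top\theta)$ is a
function of $(\theta,\cH_T)$ with values in $[0,2mT]$. It satisfies
$\E_{P_0}\Gamma=\frac T2\E M\ge3mT/16$. So the event $E:=\{\Gamma\ge mT/16\}$
has $P_0(E)\ge1/16$. By data processing and \eqref{eq:kl},
\[
\log\frac1{P_1(E)}\le\frac L2+16\log2<L,
\]
that is, $P_1(E)>\delta$. Under $P_1$, $|Y_t|\le1/2$ implies $|Z_t|\le5/8$ and
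hence $g(Z_t)\ge1/4$. Thus $R_T\ge\varepsilon\Gamma/4\ge\Delta T/64$ on $E$,
and $\Bo\ge\Delta T/64$.
\end{proof}

\subsection{An \texorpdfstring{$\Omega(dT\log K/\Bo)$}{adaptive} lower bound}

By Proposition~\ref{prop:obl}, $\Bo>0$.

\begin{proposition}\label{prop:trade}
If $r\le2^{-60}$, then $\Ba\ge2^{-19}\min\{T,dT\log K/\Bo\}$.
\end{proposition}

\begin{proof}
Set
\[
\Delta:=\min\Bigl\{2^{-7},\frac{2^{-13}dm\log(1/r)}{\Bo}\Bigr\},\qquad
\gamma:=r^{1/3}\le2^{-20},\qquad
\overline G:=\frac{16\Bo}\varepsilon+20m .
\]
Fix a set $C$ of $m$ items and let $V:=[d]\setminus C$. Let
$k_t:=\sum_{i\in V}X_{t,i}$, and let $G_t:=\sum_{\tau\le t}k_\tau$ count the
selections made outside $C$.

\medskip\noindent\textbf{The reference instance.}
Let $P_0$ denote probability in the oblivious instance
$\theta_t=\theta^0:=\frac14\one_C$. There
$R_T=\frac\varepsilon4\sum_tg(Z_t)k_t$, so
$\sum_tg(Z_t)k_t\le4\Bo/\varepsilon$ with probability at least $1-\delta$. For
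$a\in[0,1]$,
\[
\E e^{-ag(Z_t)}\le1-\frac a3+\frac{a^2}{15}\le e^{-a/4}.
\]
Using this in each round with $a=k_t/m$ gives
$\E\exp\bigl(\sum_t\frac{k_t}m(\frac14-g(Z_t))\bigr)\le1$. By Markov's
inequality, $G_T\le4\sum_tg(Z_t)k_t+20m$ with probability at least $1-e^{-5}$.
Hence
\begin{equation}\label{eq:budget}
P_0(G_T>\overline G)\le\delta+e^{-5}\le0.047 .
\end{equation}

\medskip\noindent\textbf{The adaptive instance.}
Draw independent Bernoulli variables $U=(U_i)_{i\in V}$ with mean $\gamma^2$,
and call item $i$ \emph{good} if $U_i=1$. For $i\in C$, let
$\theta_{t,i}:=1/4$. For $i\in V$, let
\[
\pi_{t,i}:=\Pp(U_i=1\mid\cH_{t-1}),\quad
A_{t,i}:=\one\Bigl\{G_{t-1}\le\overline G,\ \max_{\tau\le t}\pi_{\tau,i}\le\gamma\Bigr\},
\quad
\theta_{t,i}:=A_{t,i}(U_i-\pi_{t,i}).
\]
Call item $i$ \emph{active} in round $t$ if $A_{t,i}=1$. From now on, $\Pp$
and $\E$ refer to this instance.

The definition is a recursion on $t$. Put
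$u_\tau:=-\varepsilon X_\tau^\top\theta_\tau$, which is a function of
$(U,\cH_{\tau-1},X_\tau)$. The law of $U$ given $\cH_{t-1}$ is proportional to
its prior times $\prod_{\tau<t}f_{u_\tau}(Y_\tau)$, because the kernels of the
algorithm do not involve $U$. For the same reason, conditioning also on $X_t$
does not change this law. Thus $\pi_{t,i}$ and $A_{t,i}$ are fixed functions
of $\cH_{t-1}$, and each value of $(U,Z_1,\dots,Z_T)$ gives a deterministic
adaptive adversary. Moreover,
\begin{equation}\label{eq:centered}
\E[\theta_t\mid\cH_{t-1},X_t]=\theta^0 .
\end{equation}
Each $(\pi_{t,i})_t$ is a martingale that starts at $\gamma^2$. By
Lemma~\ref{lem:channel}(i), it satisfies $\pi_{t+1,i}\le2\pi_{t,i}$.

\medskip\noindent\textbf{The two instances are hard to tell apart.}
Let $P$ be the law of $\cH_T$ in the adaptive instance, and regard $P_0$ as a
law of $\cH_T$ too. Condition on $(\cH_{t-1},X_t)$. By \eqref{eq:centered},
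the mean of $u_t$ is $-\varepsilon X_t^\top\theta^0$, which is the parameter
of the feedback in the reference instance. Observing $Y_t$ changes this mean
by
\[
-\varepsilon\sum_{i\in V}X_{t,i}A_{t,i}(\pi_{t+1,i}-\pi_{t,i}).
\]
The chain rule, Lemma~\ref{lem:channel}(iii) and Cauchy-Schwarz give
\[
\KL(P\|P_0)\le72\varepsilon^2m\sum_{i\in V}\sum_{t=1}^T
\E\bigl[A_{t,i}(\pi_{t+1,i}-\pi_{t,i})^2\bigr].
\]
The inner sum is the variance of the stopped martingale
$\pi_i^*:=\gamma^2+\sum_tA_{t,i}(\pi_{t+1,i}-\pi_{t,i})$. The sequence
$A_{t,i}$ is nonincreasing and $A_{1,i}=1$. So $\pi_i^*=\pi_{\tau+1,i}$, where
$\tau\le T$ is the last round in which $i$ is active. It follows that
$0\le\pi_i^*\le2\gamma$, and
$\Var(\pi_i^*)\le2\gamma\,\E\pi_i^*=2\gamma^3=2r$. Therefore
\[
\KL(P\|P_0)\le144\varepsilon^2mdr=144\Delta^2,\qquad
\TV(P,P_0)\le\sqrt{72}\,\Delta\le0.067 .
\]
With \eqref{eq:budget}, we get $\Pp(G_T>\overline G)\le0.114$. Doob's maximal
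inequality gives $\Pp(\max_t\pi_{t,i}>\gamma)\le\gamma$. Hence, for every
$i\in V$,
\begin{equation}\label{eq:typical}
\Pp(A_{T,i}=0\text{ or }U_i=1)\le0.114+\gamma+\gamma^2\le\frac18 .
\end{equation}

\medskip\noindent\textbf{Many good items stay active.}
This step adapts the counting argument of~\cite{BCC26}. Let
$F:=\sum_{i\in V}U_iA_{T,i}$. For $i\in V$ and $b\in\{0,1\}$, define
\[
E_i:=\Bigl\{A_{T,i}=1,\ \sum_{j\in V\setminus\{i\}}U_jA_{T,j}<m\Bigr\},\qquad
\bar q_b:=\frac1{|V|}\sum_{i\in V}\Pp(E_i\mid U_i=b).
\]
Since $\sum_iU_i\one_{E_i}=F\,\one\{F\le m\}\le m$, we have
$\bar q_1\le m/(\gamma^2|V|)\le2\gamma$. On the other hand, $E_i$ occurs
whenever $F<m$ and $A_{T,i}=1$. By \eqref{eq:typical},
\[
\bar q_0\ge\frac1{|V|}\sum_{i\in V}\Pp(E_i,U_i=0)\ge\Pp(F<m)-\frac18 .
\]

Let $P_i^b$ be the law of $((U_j)_{j\ne i},\cH_T)$ given $U_i=b$. These
variables determine $E_i$. For a fixed history and action, changing $U_i$
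changes $u_t$ by $\varepsilon X_{t,i}A_{t,i}$ in absolute value. So
\[
\KL(P_i^0\|P_i^1)\le4\varepsilon^2\,\E\Bigl[\sum_tX_{t,i}A_{t,i}\Bigm|U_i=0\Bigr]
\le\frac{4\varepsilon^2}{1-\gamma^2}\,\E\sum_tX_{t,i}A_{t,i}.
\]
By the definition of $A_{t,i}$, we always have
$\sum_{i\in V}\sum_tX_{t,i}A_{t,i}\le\overline G+m$. Also
$(1-\gamma^2)|V|\ge4d/5$. Data processing and convexity of $\kl$ give
\[
\kl(\bar q_0,\bar q_1)\le\frac{5\varepsilon^2(\overline G+m)}d
=\frac{80\Delta\Bo+105\Delta^2}{dm}
\le\frac{80\log(1/r)}{2^{13}}+\frac{105}{2^{14}}
\le\frac{\log(1/r)}{60}.
\]
If $\bar q_1=0$, this forces $\bar q_0=0$. Otherwise, use
$\log2\le\frac1{60}\log(1/r)$ and
$\log(1/\bar q_1)\ge\log\frac1{2\gamma}\ge\frac{19}{60}\log(1/r)$ in
\eqref{eq:kl} to get $\bar q_0\le2/19$. In both cases $\Pp(F<m)\le1/4$.

\medskip\noindent\textbf{Conclusion.}
By \eqref{eq:centered},
$\E[g(Z_t)X_t^\top\theta_t]=\frac13\E[X_t^\top\theta^0]\le m/12$. If $F\ge m$,
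some action $x$ consists of good items that are active in every round, and it
has $x^\top\theta_t\ge(1-\gamma)m$ for all $t$. If $F<m$, the action $\one_C$
still has $\one_C^\top\theta_t\ge0$. Since $\sum_tg(Z_t)$ has mean $T/3$ and
never exceeds $T/2$,
\[
\E\max_{x\in\cX}\sum_tg(Z_t)x^\top\theta_t
\ge(1-\gamma)m\Bigl(\frac T3-\frac T2\,\Pp(F<m)\Bigr)\ge\frac{mT}6 .
\]
By \eqref{eq:regret}, $\E R_T\ge\Delta T/12$, and Lemma~\ref{lem:mean} gives
$\Ba\ge\Delta T/24$. The claim follows from
$\log K\le m\log(e/r)\le2m\log(1/r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $L\le32$, then $m+L\le33m$. If $L>32$, then $m+L\le2\max\{m,L\}$. In both
cases, Proposition~\ref{prop:obl} gives
$\Bo\ge2^{-13}\min\{T,\sqrt{dT(m+L)}\}$. This proves the first inequality in
\eqref{eq:frontier}.

For $r\le2^{-60}$, the second inequality is Proposition~\ref{prop:trade}. Let
$r>2^{-60}$, so that $\log K\le43m$. Oblivious adversaries are special
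adaptive ones, so the algorithm also achieves $(\Ba,\Ba)$. By
Proposition~\ref{prop:obl}, both $\Bo$ and $\Ba$ are at least
$2^{-10}\min\{T,\sqrt{dmT}\}$. If $T\le dm$, this gives $\Ba\ge2^{-10}T$.
Otherwise $\Bo\Ba\ge2^{-20}dmT\ge2^{-26}dT\log K$.

Finally, apply \eqref{eq:frontier} to the pair $(\Ba,\Ba)$. It gives
$\Ba\ge c\min\{T,\sqrt{dTL}\}$ and $\Ba\ge c\min\{T,\sqrt{dT\log K}\}$. The
last claim follows from $\log(K/\delta)\le2\max\{L,\log K\}$.\qed

\end{document}
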